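# Reach Rounding: An Efficient Approximation Scheme for Overlapping Chunking in RAG

Claude

*Autonomous unpublished manuscript*

## Abstract

A chunk index for retrieval-augmented generation (RAG) can be fitted to question–evidence pairs by maximizing hit-gated coverage under a budget. Zhao et al. (2026) proved that this problem is NP-hard when chunks may overlap and gave a $(1-1/\sqrt e)$-approximation. General submodular methods reach $1-1/e$. We give a deterministic $(1-\varepsilon)$-approximation that runs in time $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}N^{O(1)}$ on inputs of size $N$. It never exceeds the budget, includes the structural prior, and allows arbitrary candidate intervals, costs, and per-chunk rewards. We also show that the exponent is optimal up to its logarithmic factor. Under Gap-ETH, time $2^{o(1/\varepsilon)}N^{O(1)}$ is impossible, even on the restricted instances for which NP-hardness was known.

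## 1 Introduction

A RAG system answers questions from retrieved chunks of text (Lewis et al., 2020), so it can use a piece of evidence only if some retrievable chunk contains it. Overlapping chunks give each piece of evidence several chances to be retrieved, but they enlarge the index.

Zhao et al. (2026) formalize this trade-off in QESChunker, and their analysis of the overlap setting has two theorems. The first shows that exact optimization is NP-hard. The second guarantees a $1-1/\sqrt e\approx0.393$ fraction of the optimum by a greedy algorithm. That guarantee uses only monotone submodularity, and no polynomial-time method for all coverage functions can beat $1-1/e$ unless $\mathrm P=\mathrm{NP}$ (Feige, 1998).

We use the fact that chunks are intervals. The coverage of an index is determined by its *reach*: the map from each position to the rightmost end of a selected chunk starting at or before it. The reach defines a tree on the document. After a rounding step that barely changes the objective, this tree has few possible short paths, and a dynamic program can enumerate them.

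The paper makes three contributions.

1. **A rounded objective.** For every index simultaneously, rounding the reach to one of $(\varepsilon^{-1}\log N)^{O(1)}$ values per position changes the objective by a factor of at most $1+\varepsilon$ (§3).

2. **A quantitative hardness theorem.** Under Gap-ETH, no approximation scheme runs in time $2^{o(1/\varepsilon)}N^{O(1)}$. This holds under all the restrictions in the NP-hardness theorem of Zhao et al. (§4).

3. **A nearly matching approximation scheme.** We raise the guarantee to $1-\varepsilon$, in time $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}N^{O(1)}$. The degree of the polynomial does not depend on $\varepsilon$ (§5).

## 2 Related Work

**Budgeted coverage.** The greedy algorithm used in QESChunker has ratio at least $0.405$ (Tang et al., 2021), and partial enumeration gives $1-1/e$ (Khuller et al., 1999; Sviridenko, 2004). Bhore et al. (2026) exceed $1-1/e$ by a small constant for budgeted coverage in set systems of linear 2-shallow cell complexity. Chaplick et al. (2018) give a local-search approximation scheme for unit costs under a planarity-type condition, with a polynomial degree that grows with $1/\varepsilon$. The schemes for bounded VC-dimension take time exponential in the number of selected sets (Badanidiyuru et al., 2012; Bhore et al., 2026). We know of no earlier polynomial-time approximation scheme for budgeted hit-gated coverage.

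**Shifting and rounding.** Our algorithm uses the shifting technique of Hochbaum and Maass (1985) and Baker (1994). The closest algorithms are those of Nonner (2016) and Alimi et al. (2026), which also shift over slabs defined by an unknown optimal family of intervals. Alimi et al. process $O(1/\varepsilon)$ slabs together and obtain time $N^{O(1/\varepsilon)}$ for interval multicover under a cardinality constraint. Their rewards depend on how many intervals contain a point, whereas ours depend on how far those intervals extend. We also borrow portals from Arora (1998), tree paths as separators from Lipton and Tarjan (1979), geometric breakpoints of monotone functions from Halman et al. (2009), and value scaling from Ibarra and Kim (1975). The new ingredients are the rounded reach and the dynamic program over its iterates.

**Lower bounds.** Zhao et al. reduce from Grid Segment Covering (Bergren et al., 2020). We reuse two of their devices: laying grid rows end to end, and making chunks so long that the budget limits their number. Embedding a gap instance of 3SAT in a grid of quadratic size follows Marx (2007). Cáceres et al. (2026) prove related Gap-ETH bounds for geometric shifting algorithms.

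## 3 Problem Setup and Rounded Objective

### 3.1 Blocks, evidence, and budget

A document has blocks $1,\dots,n$. Each of $m$ questions has an evidence set $R_j\subseteq[n]$ and a hit set $H_j\subseteq[n]$. An *element* is a pair $(j,r)$ with $r\in R_j$, and it has weight $w(j,r)\ge0$. A chunk $C=[a,b]$ covers the elements

$$\Gamma(C)=\{(j,r): r\in C\cap R_j,\ C\cap H_j\ne\varnothing\}.$$

We are given a family $\mathcal V$ of candidate chunks, costs $c(C)\ge0$, rewards $\pi(C)\ge0$, and a budget $B_{\rm index}\ge0$. All numbers are rational, and $w,c,\pi$ extend additively to sets. The problem is

$$\mathrm{OPT}=\max\{f(S):S\subseteq\mathcal V,\ c(S)\le B_{\rm index}\},\qquad f(S)=\underbrace{w\Big(\bigcup_{C\in S}\Gamma(C)\Big)}_{f_{\rm cov}(S)}+\pi(S).\tag{1}$$

The input size $N$ counts the blocks explicitly, so $N\ge n$.

The overlap problem of Zhao et al. is the case in which $w(j,r)=1/(m|R_j|)$, $c(C)=|C|$, $\pi(C)$ depends on the right endpoint of $C$, and $\mathcal V$ contains all intervals with length in $[L_{\min},L_{\max}]$. Problem (1) also allows token costs, oversized whole paragraphs, and a budget shared by several concatenated documents.

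**Integer values.** Fix $\varepsilon\in(0,1/2]$ and put $h=\lceil3/\varepsilon\rceil$. Delete every chunk that costs more than the budget, and then every element that no remaining chunk covers. If no chunk has positive value, the empty index is optimal. Otherwise let $f_{\max}=\max_C f(\{C\})\le\mathrm{OPT}$, let $Q$ be the number of remaining chunks and elements, and put $\theta=f_{\max}/(hQ)$.

Replace each weight or reward $y$ by $\lfloor y/\theta\rfloor$. Since $y\le f_{\max}$, the new numbers sum to at most $W=hQ^2$. The new objective $f'$ satisfies

$$\theta f'(S)\le f(S)\le\theta f'(S)+\mathrm{OPT}/h .$$

A $(1-2/h)$-approximation for $f'$ therefore has original value at least $(1-2/h)(1-1/h)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$. In the description and analysis of the algorithm, $f$ and $\mathrm{OPT}$ refer to this integer instance.

### 3.2 Witnesses and reach

Stretch block $r$ into the three *positions* $3r,3r+1,3r+2$, so that chunk $[a,b]$ becomes $[3a,3b+2]$. All positions lie in $[1,T]$, where $T=2^d$ is the least power of two that is at least $3n+2$.

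Element $(j,r)$ *sits at* position $3r$. Let $r^-$ be the largest member of $H_j$ below $r$, and let $r^+$ be the smallest member that is at least $r$. The element has a *left witness* $[3r^-,3r]$ if $r^-$ exists, and a *right witness* $[3r,3r^++2]$ if $r^+$ exists. Each witness carries the weight of its element.

An interval containing $r$ meets $H_j$ exactly when it contains $r^-$ or $r^+$. Hence a chunk covers an element exactly when its stretched version contains one of the element's witnesses. The stretching ensures that every witness $[u,v]$ has $v\ge u+2$.

Let $\mathcal V_u$ be the set of stretched candidates starting at $u$, and write $S_u=S\cap\mathcal V_u$. For $A\subseteq\mathcal V_u$ define

$$b(u,A)=\max\big(\{\min(u+1,T)\}\cup\{v:[u,v]\in A\}\big),\qquad \beta_S(u)=\max_{1\le a\le u}b(a,S_a).$$

We call $\beta_S$ the *reach* of $S$. The default term $\min(u+1,T)$ is too small to cover a witness, so

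$$\text{a witness }[u,v]\text{ lies in a chunk of }S\iff v\le\beta_S(u).\tag{2}$$

### 3.3 Rounding the reach

Let $\mathcal J$ be the family of intervals obtained by repeatedly halving $[1,T]$ down to singletons, excluding $[1,T]$ itself. For $J\in\mathcal J$, let $\widehat J$ be the interval of which $J$ is a half. Define

$$\mu_J(v)=\text{total weight of the witnesses }[x,y]\text{ with }x\in J\text{ and }y\le v .$$

Put $\delta=1/(2dh)$. Set $\operatorname{lev}(0)=-1$ and $\operatorname{lev}(z)=\lfloor\log_{1+\delta}z\rfloor$ for integers $z\ge1$. The *portals* of an interval and of a position are

$$P_J=\{T\}\cup\{v\in[1,T-1]:\operatorname{lev}(\mu_J(v))<\operatorname{lev}(\mu_J(v+1))\},\qquad P(u)=\bigcup_{J:\,u\in\widehat J}P_J .$$

We also put $P(0)=\{1\}$. Write $\lceil v\rceil_P$ for the least member of $P$ that is at least $v$. Rounding up to $P_J$ does not change the level, so

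$$\mu_J(\lceil v\rceil_{P_J})\le(1+\delta)\,\mu_J(v).\tag{3}$$

For $u\ge1$ the set $P(u)$ is a union of $2d$ sets $P_J$, and $\mu_J\le2W$. Thus

$$K:=\max_u|P(u)|\le2d\big(2+\log_{1+\delta}(2W)\big)=(h\log N)^{O(1)}.\tag{4}$$

The *rounded reach* of $S$ is defined from left to right:

$$\boxed{\ \sigma_S(0)=1,\qquad \sigma_S(u)=\big\lceil\max\{\sigma_S(u-1),\,b(u,S_u)\}\big\rceil_{P(u)}\ }\tag{5}$$

The *rounded objective* $\tilde f(S)$ is $\pi(S)$ plus the weight of the elements that have a witness $[u,v]$ with $v\le\sigma_S(u)$. The chunks and their costs are unchanged.

**Proposition 1 (Uniform accuracy).** *Every $S\subseteq\mathcal V$ satisfies $f(S)\le\tilde f(S)\le(1+1/h)f(S)$.*

*Proof sketch.* A right endpoint may be rounded many times while (5) carries it from $a$ to $u$. However, a single portal set $P_J$ with $u\in J$ is available at every position of $[a,u]$, so the total drift is at most one rounding in $P_J$. By (3), the weight gained is at most $\delta$ times the weight of truly covered witnesses starting in $J$. Each element is charged at most $2d$ times. The full proof is in Appendix A. ∎

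### 3.4 Decomposition along the reach tree

The map $\sigma_S$ is non-decreasing, $\sigma_S(u)>u$ for $u<T$, and $\sigma_S(T)=T$. Each $v\in[2,T]$ therefore has a unique *parent* $\alpha_S(v)=u<v$ with

$$\sigma_S(u-1)<v\le\sigma_S(u).$$

This defines a tree rooted at $1$, and we put $\alpha_S(1)=\bot$. Its layers are the intervals $(z_i,z_{i+1}]$, where $z_0=0$ and $z_{i+1}=\sigma_S(z_i)$.

Let $g(u,x,y)$ be the weight of the elements sitting at $u$ that have a left witness starting at or after $x$, or a right witness ending at or before $y$. Put $g(u,\bot,y)=0$. A left witness $[a,u]$ satisfies $u\le\sigma_S(a)$ exactly when $a\ge\alpha_S(u)$, and no element sits at position $1$. Hence

$$\tilde f(S)=\sum_{u=1}^T\Big(\pi(S_u)+g\big(u,\alpha_S(u),\sigma_S(u)\big)\Big).\tag{6}$$

## 4 Result 1: Hardness of Fast Approximation

An instance of $(\gamma,\Delta)$-Gap-3SAT is a formula with $M$ clauses. Each clause has at most three literals, on distinct variables, and each variable occurs in at least one and at most $\Delta$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment falsifies at least $\gamma M$ clauses. We use two standard statements.

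- **Gap-ETH**, in its form with linearly many clauses (Dinur, 2016; Manurangsi and Raghavendra, 2017), gives constants $\gamma>0$ and $\Delta$ for which this task has no $2^{o(M)}$-time algorithm.
- **ETH** gives constants $\gamma>0$ and $\Delta$ for which it has no $2^{O(M^{1-\eta})}$-time algorithm for any $\eta>0$. This follows from sparsification (Impagliazzo et al., 2001) and the PCP of quasi-linear size (Dinur, 2007).

In both statements, the occurrence bound comes from the linear-size reduction of Papadimitriou and Yannakakis (1991).

**Theorem 1 (Lower bound for contiguous chunks).** *Restrict (1) to instances with $|R_j|=1$, $|H_j|=2$, weights $1/m$, zero rewards, and $c(C)=|C|$, where $\mathcal V$ consists of all intervals of length at most $L$ and $L$ is part of the input.*

1. *Under Gap-ETH, no algorithm computes a $(1-\varepsilon)$-approximation for every given $\varepsilon$ in time $2^{o(1/\varepsilon)}N^{O(1)}$.*
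2. *Under ETH, none does so in time $2^{O((1/\varepsilon)^{1-\eta})}N^{O(1)}$ for any fixed $\eta\in(0,1)$.*

*Both statements also hold when every candidate has length exactly $L$.*

**Construction.** Take a formula with $M$ clauses and $\nu\le3M$ variables, and set

$$k=M\nu,\quad D=13(k+1),\quad L=D+1,\quad B_{\rm index}=kL,\quad n=(M+3)D .$$

We use the original, unstretched blocks and write $C_t=[t,t+D]$. For clause $i\in[M]$ and variable $\ell\in[\nu]$, let $o_{i\ell}=i(D-6)+12\ell$. *Cell* $(i,\ell)$ is the set of six starts $o_{i\ell}+\{0,\dots,5\}$. Since $D-6\ge12\nu$, distinct origins $o_{i\ell}$ are at least $12$ apart.

An index is *canonical* if it consists of exactly one chunk $C_{o_{i\ell}+x_{i\ell}}$ for each cell, with $0\le x_{i\ell}\le5$. Write $x_{i\ell}=2\varphi_{i\ell}+v_{i\ell}$ with $v_{i\ell}\in\{0,1\}$. The bit $v_{i\ell}$ is a value for variable $\ell$. The *phase* $\varphi_{i\ell}=0,1,2$ means that clause $i$ is not yet satisfied, satisfied here, or satisfied earlier, respectively. An offset $2\varphi+v$ is *legal* in cell $(i,\ell)$ if:

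- $\varphi=1$ only when giving variable $\ell$ the value $v$ makes a literal of clause $i$ true;
- $\varphi\ne2$ when $\ell=1$, and $\varphi\ne0$ when $\ell=\nu$.

We use two kinds of questions. For $0\le t_2-t_1\le13$, the question $\mathrm{range}(t_1,t_2)$ has $R=\{t_2\}$ and $H=\{t_1+D,\,t_1+D+1\}$. Then

$$C_t\text{ covers }\mathrm{range}(t_1,t_2)\iff t\in[t_1,t_2].\tag{7}$$

Fix a cell and write $o=o_{i\ell}$. If $i<M$, write $o'=o_{i+1,\ell}=o+D-6$. For $0\le s\le4$ and $0\le s'\le5$, the question $\mathrm{link}(s,s')$ of this cell has $R=\{o'+s'\}$ and $H=\{o+s,\,o'+s'+D\}$. Then

$$C_t\text{ covers }\mathrm{link}(s,s')\iff t\in[o-6+s',\,o+s]\cup\{o'+s'\}.\tag{8}$$

Each cell owns four groups of questions.

1. **Anchors:** $345$ copies of $\mathrm{range}(o,o+5)$.
2. **Legality test:** $\mathrm{range}(o+x,o+x)$ for each legal offset $x$.
3. **Phase test**, if $\ell<\nu$: $\mathrm{range}(o+2,o+15)$.
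4. **Copy test**, if $i<M$, with $30+75+3=108$ questions:
   - two copies of $\mathrm{link}(s,s')$ for each of the $15$ pairs with $s\not\equiv s'\pmod2$;
   - $5x$ copies of $\mathrm{range}(o+x,o+x)$ for $x=0,\dots,5$;
   - one copy of $\mathrm{range}(o'+y,o'+y)$ for $y=0,2,4$.

*Proof sketch of Theorem 1.* The budget and the anchors ensure that some optimal index is canonical. A canonical index covers a fixed number $Z=O(M^2)$ of questions, minus one for each test it fails. A satisfying assignment passes all tests. Conversely, each failed test accounts for at most $\Delta$ falsified clauses. The two cases of Gap-3SAT are therefore separated by a relative gap of $\Omega(1/M)$. The full proof is in Appendix B. ∎

## 5 Result 2: A $(1-\varepsilon)$ Dynamic Program

**Theorem 2 (Efficient approximation scheme).** *For every instance of (1) and every $\varepsilon\in(0,1/2]$, Algorithm 1 deterministically returns $S\subseteq\mathcal V$ with*

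$$c(S)\le B_{\rm index}\qquad\text{and}\qquad f(S)\ge(1-\varepsilon)\,\mathrm{OPT}$$

*in time $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}N^{O(1)}$. Both hidden constants are absolute.*

The algorithm cuts the unknown reach tree into bands of at most $h$ layers and ignores the coverage in the first layer of each band. Within a band, a subproblem is the region between two sequences of iterates of $\sigma_S$.

### 5.1 States and fillings

A *trail of order $k$* is a sequence $\mathbf p=(p_0,\dots,p_k)$ with $p_0\in[0,T]$ and $p_{i+1}\in P(p_i)$. At most $K^k$ such trails start at a given position.

A *state* is a triple $(x,\mathbf p,\mathbf q)$, where $x\in[1,T]\cup\{\bot\}$ and $\mathbf p,\mathbf q$ are trails of a common order $k\in[0,h]$ satisfying

$$p_0\le q_0\le p_1\le q_1\le\dots\le p_k\le q_k .$$

Its *rows* are the disjoint, possibly empty intervals $I_i=(p_i,q_i]$ for $0\le i<k$.

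Suppose we choose a set $A_u\subseteq\mathcal V_u$ for every $u$ in the rows. The *run* on row $i$ is

$$\sigma_i(p_i)=p_{i+1},\qquad\sigma_i(u)=\big\lceil\max\{\sigma_i(u-1),b(u,A_u)\}\big\rceil_{P(u)}\quad(u\in I_i).$$

The choice is a *filling* if $\sigma_i(q_i)=q_{i+1}$ for all $i<k$.

In a filling, each $u\in I_0$ has parent $\alpha(u)=x$. For $i\ge1$, the parent $\alpha(u)$ of $u\in I_i$ is the unique $a\in I_{i-1}$ with $\sigma_{i-1}(a-1)<u\le\sigma_{i-1}(a)$. It exists because $\sigma_{i-1}$ rises monotonically from $p_i$ to $q_i$. The filling has cost $\sum_uc(A_u)$ and value

$$\sum_{i<k}\sum_{u\in I_i}\Big(\pi(A_u)+g\big(u,\alpha(u),\sigma_i(u)\big)\Big).$$

### 5.2 The recurrence

The *table* of a collection of choices records, for each value $v\in\{0,\dots,W\}$, the least cost of a choice with value exactly $v$, or $\infty$ if there is none. Minima of tables are taken entrywise, and

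$$(U\oplus U')(v)=\min_{v_1+v_2=v}\big(U(v_1)+U'(v_2)\big).$$

Let $E$ be the table of the empty choice, with $E(0)=0$ and all other entries $\infty$.

Let $G[u,x,y,y']$ be the table of the sets $A\subseteq\mathcal V_u$ satisfying $\lceil\max\{y,b(u,A)\}\rceil_{P(u)}=y'$, where $A$ has cost $c(A)$ and value $\pi(A)+g(u,x,y')$. The condition depends only on the longest member of $A$. We compute $G$ by trying $A=\varnothing$ and each possible longest member, and running the value-indexed knapsack recurrence on the shorter candidates.

Let $X[x,\mathbf p,\mathbf q]$ be the table of the fillings of a state, and let $\mathbf p^+$ denote $\mathbf p$ without its first entry. If $k=0$ or $\mathbf p=\mathbf q$, this table is $E$. Otherwise,

$$X[x,\mathbf p,\mathbf q]=\begin{cases}\infty,&q_0=p_0,\\[2pt] G[q_0,x,p_1,q_1]\oplus X[q_0,\mathbf p^+,\mathbf q^+],&q_0=p_0+1,\\[2pt] \displaystyle\min_{\mathbf s}\ X[x,\mathbf p,\mathbf s]\oplus X[x,\mathbf s,\mathbf q],&q_0\ge p_0+2.\end{cases}\tag{9}$$

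Here $\mathbf s$ ranges over the trails of order $k$ with $s_0=p_0+1$ and $p_i\le s_i\le q_i$ for all $i$. Every state on the right has smaller total row length than the state on the left.

### 5.3 Joining the bands

A *band* is a trail $\mathbf z=(z_0,\dots,z_{k+1})$ with $1\le k\le h$ and $z_0<\dots<z_k\le z_{k+1}$. It *leads from* $(z_0,z_1)$ *to* $(z_k,z_{k+1})$. Its rows, fillings, and table $X[\mathbf z]$ are those of the state

$$\big(\bot,\ (z_0,\dots,z_k),\ (z_1,\dots,z_{k+1})\big).$$

Set $Y[0,1]=E$, and for $y\ge1$ define

$$Y[y,y']=\min_{\mathbf z\text{ leading to }(y,y')}Y[z_0,z_1]\oplus X[\mathbf z].\tag{10}$$

**Algorithm 1: Reach rounding for overlapping chunking**

1. **Input:** an instance of (1) and an accuracy $\varepsilon$.
2. Set $h=\lceil3/\varepsilon\rceil$, scale the values, and build the witnesses and portals (§3).
3. Evaluate (9) for all states in increasing order of total row length.
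4. Evaluate (10) in increasing order of $y$.
5. Find the largest $v$ with $Y[T,T](v)\le B_{\rm index}$.
6. **Return** the union of the sets $A_u$ that attain this entry.

*Proof sketch of Theorem 2.* A sequence of filled bands from $(0,1)$ to $(T,T)$ defines an index $S$, and its runs concatenate to $\sigma_S$. Its value is $\tilde f(S)$ minus the coverage in the first row of each band. For an optimal index, one of the $h$ shifts of the band boundaries loses at most a $1/h$ fraction. Proposition 1 transfers the guarantee from $\tilde f$ to $f$. Appendix C proves (9) and gives the full argument. ∎

**Time complexity analysis.** There are at most $(h+1)(T+1)^3K^{2h}$ states, and each needs at most $K^h$ table products. There are at most $h(T+1)K^{h+1}$ bands. The portals, each table $G$, and each product take $(hN)^{O(1)}$ time. The total is therefore $K^{3h}(hN)^{O(1)}$.

By (4), $K^{3h}\le(h\ln N)^t$ for some integer $t=O(h)$. The exponential series gives $(\ln N)^t\le t!\,N$. Hence $K^{3h}\le h^{O(h)}N$, and the running time is $h^{O(h)}N^{O(1)}$.

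## 6 Limitations

The results concern worst-case optimization of the fitting objective. The polynomial in Theorem 2 is large, we report no experiments, and we make no claim about recall on unseen questions. A factor of $\log(1/\varepsilon)$ also remains between the exponents in Theorems 1 and 2.

In their experiments, Zhao et al. spend leftover budget using an additional concentration term,

$$f_2(S)=\frac1m\sum_j\max_{C\in S,\ C\cap H_j\ne\varnothing}\frac{|C\cap R_j|}{|R_j|},$$

where an empty maximum is zero. Theorem 2 does not cover this term, and the restriction is necessary. Appendix D shows that for every fixed $\xi>0$, maximizing $f+\xi f_2$ has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.

## 7 Conclusion

Budgeted overlapping chunk selection admits an efficient approximation scheme, for arbitrary candidates, costs, and structural rewards. Each evidence pair depends only on its nearest hit on either side, which makes the objective a sum of local terms along the reach tree. Rounding the reach makes the short paths of that tree enumerable. Under Gap-ETH, the resulting dependence on $1/\varepsilon$ is optimal up to a logarithmic factor in the exponent.

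## Appendix A: Proof of Proposition 1

Write $\beta=\beta_S$ and $\sigma=\sigma_S$. Induction on (5) gives $\sigma(u)\ge\beta(u)$ for $u\ge1$, so $\tilde f(S)\ge f(S)$ by (2).

**Bounding the drift.** For $J\in\mathcal J$, put $t_J=\beta(\min J)$ and $t'_J=\lceil t_J\rceil_{P_J}$. We claim that every $u\in[1,T]$ lies in some $J\in\mathcal J$ with $\sigma(u)\le t'_J$.

Let $a$ be the largest position in $[1,u]$ with $b(a,S_a)\ge\sigma(a-1)$. It exists because position $1$ qualifies. By (5),

$$\sigma(a)=\lceil b(a,S_a)\rceil_{P(a)},\qquad\sigma(x)=\lceil\sigma(x-1)\rceil_{P(x)}\quad(a<x\le u).$$

If $a=u$, take $J=\{u\}$. Otherwise consider the smallest interval of $\mathcal J\cup\{[1,T]\}$ that contains both $a$ and $u$, and let $J$ be its right half. In both cases

$$u\in J,\qquad a\le\min J,\qquad[a,u]\subseteq\widehat J .$$

The second property gives $b(a,S_a)\le t_J\le t'_J$. The third gives $t'_J\in P(x)$ for every $x\in[a,u]$. A number that is at most $t'_J$ therefore stays at most $t'_J$ under each of the roundings above. This proves the claim.

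**Charging the extra coverage.** An element counted by $\tilde f$ but not by $f$ has a witness $[u,v]$ with $\beta(u)<v\le\sigma(u)$. For the interval $J\ni u$ from the claim,

$$t_J\le\beta(u)<v\le t'_J .$$

This witness contributes to $\mu_J(t'_J)-\mu_J(t_J)$. Using (3),

$$\tilde f(S)-f(S)\le\sum_{J\in\mathcal J}\big(\mu_J(t'_J)-\mu_J(t_J)\big)\le\delta\sum_{J\in\mathcal J}\mu_J(t_J).$$

A witness $[x,y]$ counted in $\mu_J(t_J)$ has $x\in J$ and $y\le\beta(\min J)\le\beta(x)$. By (2), its element is covered by $S$. An element has at most two witnesses, and the left endpoint of each lies in $d$ intervals of $\mathcal J$. Hence

$$\tilde f(S)-f(S)\le2d\delta\,f_{\rm cov}(S)\le f(S)/h .\qquad∎$$

## Appendix B: Full proof of Theorem 1

All weights are equal, so we count covered questions. Every evidence block lies in $[1,(M+1)D]$. Thus all hits lie in the document, as does every $C_t$ whose start $t\ge1$ is at or before an evidence block.

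**Reduction to canonical indices.** Canonical indices cost $kL$ and are feasible in both candidate families. We show that every feasible index can be made canonical without decreasing its value.

First discard the chunks that cover nothing. A chunk covering a range question has length at least $L-13$. A chunk covering a link question has length at least $L-10$. Since

$$(k+1)(L-13)-kL=L-13(k+1)=1,$$

at most $k$ chunks remain. Extend each one rightward to length $L$ and remove duplicates. This preserves coverage and gives at most $k$ chunks of the form $C_t$.

A cell owns at most $6+1+108=115$ questions other than anchors. By (7) and (8), those of cell $(i,\ell)$ can be covered only by starts in $[o_{i\ell}-6,o_{i\ell}+15]$ or in cell $(i+1,\ell)$. Origins are at least $12$ apart, so a start lies in at most two such windows and in at most one cell. Each $C_t$ therefore covers at most $345$ questions other than anchors.

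Suppose that $e$ cells contain no selected start. Keep one chunk in each of the other $k-e$ cells and delete the remaining chunks, of which there are at most $e$. This loses no anchors and at most $345e$ other questions. Adding one chunk in each empty cell gains $345e$ anchors. The result is canonical and has at least the original value.

**Value of a canonical index.** All anchors are covered. A legality test contributes $1$ if the chosen offset is legal, and otherwise *fails* and contributes $0$.

By (7), a phase test contributes $1$ exactly when $x_{i\ell}\ge2$ or $x_{i,\ell+1}\le3$. It thus *fails*, contributing $0$, exactly when $\varphi_{i\ell}=0$ and $\varphi_{i,\ell+1}=2$.

For a copy test, put $x=x_{i\ell}$ and $y=x_{i+1,\ell}$, with parities $v$ and $v'$. The interval $[o-6+s',o+s]$ in (8) meets no other cell. Hence $\mathrm{link}(s,s')$ is uncovered exactly when $s<x$ and $s'\ne y$.

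There are $3x$ pairs $(s,s')$ of opposite parity with $s<x$. Of these, $(x-v)/2+vv'$ have $s'=y$. The copy test therefore contributes

$$30-2\Big(3x-\frac{x-v}2-vv'\Big)+5x+(1-v')=31-(v-v')^2 .$$

It *fails* if $v\ne v'$. Altogether, a canonical index that fails $F$ tests covers exactly $Z-F$ questions, where

$$Z=346k+M(\nu-1)+31(M-1)\nu\le378k\le1134M^2 .$$

**Forward implication.** Suppose the formula has a satisfying assignment. Let $v_{i\ell}$ be the value of variable $\ell$ in every row. In row $i$, choose a variable $\ell_i$ that satisfies clause $i$, and use phase $0$ before $\ell_i$, phase $1$ at $\ell_i$, and phase $2$ after it. No test fails, so $Z$ questions are covered.

**Reverse implication.** Suppose a canonical index fails $F$ tests. Give variable $\ell$ the value $v_{1\ell}$. Call clause $i$ *spoiled* if a legality or phase test fails in row $i$, or if a copy test fails anywhere in the column of one of its variables. At most $\Delta F$ clauses are spoiled.

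Consider an unspoiled clause $i$. Legality gives $\varphi_{i\nu}\ne0$, so there is a least $\ell$ with $\varphi_{i\ell}\ne0$. This phase is not $2$: legality excludes that value if $\ell=1$, and the preceding phase test excludes it otherwise. Thus $\varphi_{i\ell}=1$. By legality, variable $\ell$ occurs in clause $i$ and the value $v_{i\ell}$ satisfies the clause. The copy tests in column $\ell$ give $v_{i\ell}=v_{1\ell}$.

The assignment therefore falsifies at most $\Delta F$ clauses. If every assignment falsifies at least $\gamma M$ clauses, then every feasible index covers at most $Z-\gamma M/\Delta$ questions.

**Size and running time.** The construction takes polynomial time, with $m=O(M^2)$ and $n=O(M^3)$. We may take $\gamma$ rational. Set $\varepsilon=\gamma/(1200\Delta M)$, so that

$$(1-\varepsilon)Z>Z-\gamma M/\Delta .$$

A $(1-\varepsilon)$-approximation then distinguishes the two cases. Since $1/\varepsilon=\Theta(M)$ and $N=M^{O(1)}$, the running times in the theorem would solve Gap-3SAT in time $2^{o(M)}$ and $2^{O(M^{1-\eta})}$, respectively. These contradict the corresponding hypotheses. ∎

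## Appendix C: Full proof of Theorem 2

Disjoint rows count each element and each chunk at most once. All values that occur below therefore lie in $\{0,\dots,W\}$.

**Correctness of (9).** If $k=0$ or $\mathbf p=\mathbf q$, the empty choice is the only filling. Assume neither holds.

*Case $q_0=p_0$.* An empty row $i$ forces $q_{i+1}=\sigma_i(q_i)=\sigma_i(p_i)=p_{i+1}$. By induction, a filling would force $\mathbf p=\mathbf q$. So there is no filling.

*Case $q_0=p_0+1$.* Row $0$ is the single position $u=q_0$. Its run condition is $\lceil\max\{p_1,b(u,A_u)\}\rceil_{P(u)}=q_1$, and its value is $\pi(A_u)+g(u,x,q_1)$. These are the condition and value that define $G[q_0,x,p_1,q_1]$. Every position of row $1$, if that row exists, has parent $u$. The choices on the remaining rows are thus exactly the fillings of $(u,\mathbf p^+,\mathbf q^+)$, with the same values, and they do not depend on $A_u$.

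*Case $q_0\ge p_0+2$.* Given a filling, put $s_0=p_0+1$ and $s_{i+1}=\sigma_i(s_i)$. Monotonicity of the runs shows inductively that $p_i\le s_i\le q_i$, so these values are defined. Moreover $s_{i+1}\in P(s_i)$. This holds because $\mathbf p$ is a trail when $s_i=p_i$, and by the rounding rule when $s_i>p_i$. Hence $\mathbf s$ is one of the trails in (9), and both $(x,\mathbf p,\mathbf s)$ and $(x,\mathbf s,\mathbf q)$ are states.

Cut row $i$ after $s_i$. The left part of its run goes from $p_{i+1}$ to $s_{i+1}$, and the right part goes from $s_{i+1}$ to $q_{i+1}$. This gives fillings of the two smaller states. A position in $(p_{i+1},s_{i+1}]$ has its parent in $(p_i,s_i]$, and a position in $(s_{i+1},q_{i+1}]$ has its parent in $(s_i,q_i]$. No parent changes, so both values and costs add.

Conversely, fix any $\mathbf s$ allowed in (9) and fillings of the two smaller states. Their runs on row $i$ agree at $s_i$, where both equal $s_{i+1}$. They concatenate to a filling of $(x,\mathbf p,\mathbf q)$ with the same parents, and again values and costs add. This proves (9).

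**From bands to an index.** By induction on $y$ in (10), $Y[y,y']$ is the table of sequences of filled bands leading from $(0,1)$ to $(y,y')$. Consider such a sequence ending at $(T,T)$.

Its rows partition $[1,T]$, so $S=\bigcup_uA_u$ has exactly the cost of the sequence. The first run starts with value $1$ at position $0$. Each later run starts at the position and value where the preceding run ended, both within a band and between bands. The runs therefore concatenate to $\sigma_S$.

Let $U$ be the union of the first rows of the bands. Outside $U$, the parents in the fillings agree with $\alpha_S$. Inside $U$, they are $\bot$. By (6), the sequence has value

$$\tilde f(S)-\sum_{u\in U}g\big(u,\alpha_S(u),\sigma_S(u)\big)\ \le\ \tilde f(S).\tag{11}$$

**From an optimal index to bands.** Let $S^\star$ be optimal for the integer instance. Put $z_0=0$ and $z_{i+1}=\sigma_{S^\star}(z_i)$. This sequence is a trail. It increases strictly until some $z_t=T$, and then $z_{t+1}=T$. Call $(z_i,z_{i+1}]$ layer $i$, for $0\le i<t$.

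For a shift $s\in\{0,\dots,h-1\}$, start a band at layer $0$ and at each layer $i\equiv s\pmod h$. Every band has at most $h$ layers. The sets $S^\star_u$ fill these bands, giving a sequence from $(0,1)$ to $(T,T)$ of cost $c(S^\star)\le B_{\rm index}$.

Layer $0$ is $\{1\}$ and carries no element. Every other layer is a first row for exactly one shift. The losses in (11), summed over all $h$ shifts, are thus at most $\tilde f(S^\star)$. Some shift has value at least

$$(1-1/h)\,\tilde f(S^\star)\ge(1-1/h)\,\mathrm{OPT}.$$

**Approximation ratio.** Algorithm 1 selects a sequence of maximum value among those within the budget. Its output $S$ is feasible, and (11) gives $\tilde f(S)\ge(1-1/h)\mathrm{OPT}$. By Proposition 1,

$$f(S)\ge\frac{1-1/h}{1+1/h}\,\mathrm{OPT}\ge(1-2/h)\,\mathrm{OPT}.$$

By §3.1, $S$ is a $(1-\varepsilon)$-approximation for the original instance. The running time was established in §5.3. ∎

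## Appendix D: The concentration term

**Proposition 2.** *For every fixed $\xi>0$, maximizing $f+\xi f_2$ under the index budget has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.*

*Proof.* Minimum vertex cover in cubic graphs has no such scheme unless $\mathrm P=\mathrm{NP}$ (Alimonti and Kann, 2000). Given a cubic graph with $m$ edges, make each vertex a block. For edge $j$, let $R_j=H_j$ be its two endpoints. Use weights $1/(2m)$, zero rewards, and unit-cost chunks of length one. A vertex set $S$ that touches $e(S)$ edges has value

$$f(S)+\xi f_2(S)=\frac{3|S|+\xi\,e(S)}{2m}.$$

Let $\tau$ be the size of a minimum vertex cover, so that $m\le3\tau$. With budget $\tau$, the optimum is $(3\tau+\xi m)/(2m)$. A $(1-\varepsilon)$-approximate solution has $|S|\le\tau$, and hence

$$\xi\,(m-e(S))\le\varepsilon(3\tau+\xi m)\le3\varepsilon(1+\xi)\tau .$$

Adding one endpoint of each untouched edge gives a vertex cover of size at most $\big(1+3\varepsilon(1+\xi)/\xi\big)\tau$. Trying every budget and keeping the smallest resulting cover would give an approximation scheme for vertex cover in cubic graphs. ∎
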